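\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}

\title{The Approximability of Regional Fulfillment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a fulfillment network into regions can shorten the backlogs created by greedy order assignment. Hathcock, Ravi and Sinha modeled this effect and asked whether good regions can be found efficiently. We determine the optimal approximation exponent for $n$ unit demands, unit capacities, and any fixed number $r\ge2$ of regions, which need not be contiguous. There is an $O(n^{1/r})$-approximation in every metric, and a factor $n^{1/r-\eps}$ is NP-hard to achieve. The hardness holds in the Euclidean plane, and it holds even if the algorithm's $r$ regions are compared with a solution that has two regions and no backlog. In general metrics, unless $\mathrm{P}=\mathrm{NP}$, an efficient algorithm needs $\Omega(\log n/\log\log n)$ regions to come within a polylogarithmic factor of the best two regions, and this order is tight. On the line, in contrast, we give a fully polynomial approximation scheme for fixed $r$, and we show that following the minimum cost assignment can lose a factor $\Omega(n)$.
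\end{abstract}

\section{Introduction}

A common policy in online retail sends each order to the fulfillment center (FC) that can deliver it soonest. Well placed FCs then build up queues, and the queues grow until enough orders are diverted elsewhere. Amazon improved its delivery speed by dividing its network into regions~\cite{S26}. Hathcock, Ravi and Sinha~\cite{HRS26} explained this improvement with an equilibrium model, and left open the design problem that the model poses: given a network and a number $r$, find $r$ regions of least total delay. They asked whether this problem is NP-hard in general metrics, and whether it is easy on the line or in the plane. This paper determines how well it can be approximated.

\paragraph{The Model:} The delay of an order is its travel time plus the backlog of its FC. At equilibrium every order uses an FC of least delay in its own region, and only fully used FCs have a backlog. The cost of a minimum travel time assignment is a lower bound on the total delay. For $n$ unit demands and unit capacities, \cite{HRS26} show that a single region is within a factor $n$ of this bound. In Euclidean space of fixed dimension they get within a constant factor, using a number of regions logarithmic in the aspect ratio.

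\paragraph{Competing with the Best Regions:} The minimum cost can be out of reach of a few regions. Put $\lambda^2+\lambda+1$ demands at one point, with $\lambda^2$ FCs at distance $1$, $\lambda$ FCs at distance $\lambda$, and one FC at distance $\lambda^2$. With one region for each distance, the total delay is $3\lambda^2$. With two regions it is at least $\lambda^3$. Indeed, all demands of a region have the same delay. So either the $\lambda$ middle FCs share the region of the farthest one, and their demands wait at least $\lambda^2$, or every demand waits at least $\lambda$.

This example says nothing about computation, since its best regions are easy to find. A planner would like an algorithm that finds a few good regions whenever they exist, and might accept ten regions that do roughly as well as the best two. We show that no efficient algorithm offers this unless $\mathrm{P}=\mathrm{NP}$, even in the plane. The reason is that it is NP-hard to tell whether the distance scales of a network compete for regions, as they do in the example, or can all share the same two.

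\subsection{Contributions}

All results concern unit demands and capacities, and regions without a contiguity requirement. This is the setting of the approximation results in~\cite{HRS26}. The hardness results therefore also hold when other demands and capacities are allowed.

Our main result is that, for every fixed $r\ge2$, it is NP-hard to find $r$ regions whose delay is within $n^{1/r-\eps}$ of that of the best two regions, even in the Euclidean plane. A simple algorithm attains $O(n^{1/r})$ times the minimum cost in every metric. Hence $1/r$ is the optimal exponent. It is the same whether we compare with the minimum cost, the best $r$ regions, or the best two regions.

We then let the number of regions grow. In general metrics, an efficient algorithm needs $\Theta(\log n/\log\log n)$ regions to come within a polylogarithmic factor of the best two, unless $\mathrm{P}=\mathrm{NP}$.

Finally, we show that the second dimension is essential: on the line there is a fully polynomial approximation scheme for each fixed $r$. The scheme chooses the assignment together with the regions. This is unavoidable, since on the line two regions that follow the minimum cost assignment can be worse than the optimal two by a factor $\Omega(n)$. This answers another question of~\cite{HRS26} in the negative.

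\subsection{Related Work}

The closest work is~\cite{HRS26}, from which we take the model and the characterization of equilibria. It contains examples suggesting that the problem is difficult. We know of no earlier hardness result for it. Sinha et al.~\cite{S26} describe Amazon's redesign, and Grover, Si and Toriello~\cite{GST25} give an optimization model for designing contiguous regions. Equilibria in which waiting rations capacity also appear in optimal transport~\cite{CJP08} and in healthcare~\cite{BCK13}. The smallest equilibrium backlogs are the minimum Walrasian prices of an assignment market, and we use Leonard's formula for them~\cite{Leo83}. Hardness results for choosing the edges of such a market so as to maximize a platform's revenue appear in~\cite{DGMP24}.

Our main theorem parallels Roughgarden's result on Braess's paradox~\cite{Rou06}, where a worst-case bound on selfish routing is also the best possible approximation ratio for network design. Recursive amplification of a gap was used for bottleneck routing by Fotakis et al.~\cite{FKLS12}, and nested layers were used for machine minimization by Chuzhoy and Naor~\cite{CN06}. In our problem the designer partitions a metric space and may rematch every demand, so a reduction must control all assignments through geometry alone. We start from standard consequences of the PCP theorem~\cite{ALMSS98,Raz98}, using the conflict graph of~\cite{FGLSS96} and the expander walks of~\cite{AFWZ95}. The alternating path estimate in our algorithm is familiar from the analysis of greedy matching~\cite{RT81}.

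\section{Preliminaries and Problem Statement}

\paragraph{Regionalized Solutions.} A \emph{unit instance} consists of a set $\D$ of $n$ demands and a set $\F$ of $k\ge n$ FCs in a metric $\ell$. Each demand needs one unit and each FC can supply one. We write $\cost(\D,\F)$ for the least total length of a matching that covers $\D$, and $C^*$ for this value on the whole instance.

\begin{definition}\label{def:sol}
An \emph{$r$-regionalized solution} is a partition of $\D\cup\F$ into at most $r$ regions, an injection $\mu:\D\to\F$ that keeps every demand in its region, and backlogs $\beta_j\ge0$ that vanish on unused FCs, such that
\[
\delta_i:=\ell(i,\mu(i))+\beta_{\mu(i)}\ \le\ \ell(i,j)+\beta_j
\]
for every demand $i$ and every FC $j$ in its region. Its \emph{delay} is $\sum_i\delta_i$. The least possible delay is denoted $\OPT_r$.
\end{definition}

By \cite[Theorem 2.4]{HRS26}, the equilibria of a region are exactly the pairs of optimal primal and dual solutions of its assignment linear program. Thus taking $\mu$ integral loses nothing. Clearly $C^*\le\OPT_r\le\OPT_2$ for $r\ge2$. If we keep some of the matched pairs of a solution and delete all other points, we get a solution of the smaller instance with the same $\delta_i$.

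Leonard's theorem~\cite{Leo83}, in this language, says that the minimum-delay equilibrium of a region $(\D',\F')$ has
\begin{equation}\label{eq:leonard}
\delta_i=\cost(\D',\F')-\cost(\D'\setminus\{i\},\F').
\end{equation}
So it is enough for an algorithm to output the partition. If every distance changes by at most $\theta$, then by~\eqref{eq:leonard} the least delay of any partition changes by at most $2n^2\theta$. Our algorithms take rational distances. Euclidean distances can be rounded up to a fine grid, which preserves the triangle inequality.

The lower bounds rest on the following observation.

\begin{lemma}\label{lem:lip}
If demands $i$ and $i'$ are in the same region, then $\delta_i\le\delta_{i'}+\ell(i,i')$.
\end{lemma}
\begin{proof}
We have $\delta_i\le\ell(i,\mu(i'))+\beta_{\mu(i')}\le\ell(i,i')+\delta_{i'}$.
\end{proof}

\paragraph{Selection Problems.} Our reductions start from a \emph{selection instance}. This is a list of disjoint nonempty \emph{groups} $L_1,\dots,L_m$ of \emph{labels}, with a symmetric \emph{conflict} relation between labels of different groups. A \emph{selection} picks one label from each group.

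\paragraph{Problem Statements and Results.} We want to find an $r$-regionalized solution of small delay in polynomial time. Section~\ref{sec:alg} gives the algorithm.

\begin{theorem}\label{thm:alg}
For every unit instance in any metric and every $r\ge1$, one can find in polynomial time an $r$-regionalized solution of delay at most $(2^r-1)\lceil n^{1/r}\rceil\,C^*$.
\end{theorem}

Section~\ref{sec:plane} proves our main theorem, which shows that the exponent cannot be improved.

\begin{theorem}\label{thm:plane}
Fix an integer $r\ge2$ and $0<\eps<1/r$. Given a number $B$ and a unit instance in the Euclidean plane, with $k=n$ and polynomially bounded integer coordinates, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \textsc{Yes}: some $2$-regionalized solution has all backlogs zero and delay at most $B$.
\item \textsc{No}: $\OPT_r>n^{1/r-\eps}B$.
\end{itemize}
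\end{theorem}

Section~\ref{sec:many} treats a growing number of regions, and checks that the order of $r$ in the next theorem is best possible.

\begin{theorem}\label{thm:many}
For every $p>0$ there is $c>0$ such that, for unit instances in general metrics, it is NP-hard to distinguish the \textsc{Yes} case of Theorem~\ref{thm:plane} from the case that $\OPT_r>(\log n)^pB$ for all $r\le c\log n/\log\log n$.
\end{theorem}

Section~\ref{sec:line} contains the two results for the line.

\begin{theorem}\label{thm:fptas}
For unit instances on the line and $0<\eps\le1$, an $r$-regionalized solution of delay at most $(1+\eps)\OPT_r$ can be found in time $(2n/\eps)^{O(r)}$ times a polynomial in the input size.
\end{theorem}

\begin{theorem}\label{thm:global}
There are unit instances on the line with $\OPT_2=O(n)$ and a unique minimum cost assignment, in which every $2$-regionalized solution using that assignment has delay $\Omega(n^2)$.
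\end{theorem}

\section{An Algorithm for All Metrics}\label{sec:alg}

We remove one region at a time. Each demand is offered an outside option of delay $K$, and the demands that decline it form the next region.

\begin{lemma}\label{lem:peel}
Let $\cost(\D,\F)\le C$ and $K>0$. In polynomial time one can find a region with an equilibrium in which every $\delta_i\le K$, such that the rest of the instance has at most $C/K$ demands and has minimum cost at most $2C$.
\end{lemma}
\begin{proof}
Add to the assignment program a dummy FC of capacity $|\D|+1$, which costs $K$ for every demand. Take an integral optimal assignment and an optimal dual $(\delta,\beta)$. Let $M$ be the matching formed by the pairs that use real FCs, and let the region consist of their endpoints. The dummy has spare capacity, so its backlog is zero and every $\delta_i\le K$. By complementary slackness, $M$ and $\beta$ form an equilibrium of the region. The optimal value is at most $C$. Hence $M$ has length at most $C$, and at most $C/K$ demands use the dummy.

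Let $M^*$ be a minimum cost assignment of $(\D,\F)$. From each demand not covered by $M$, follow edges of $M^*$ and $M$ alternately. Since $M^*$ covers all demands, the path ends at an FC not covered by $M$. These paths are vertex disjoint. By the triangle inequality, matching their endpoints costs at most the total length of $M^*$ and $M$, which is at most $2C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $C^*=0$, a single region has delay zero. Otherwise let $b=\lceil n^{1/r}\rceil$. We maintain that, before step $t$, at most $b^{r-t+1}$ demands remain and their minimum cost is at most $2^{t-1}C^*$. For $t<r$, apply Lemma~\ref{lem:peel} with $K=2^{t-1}C^*/b^{r-t}$. This preserves the invariant and gives a region of delay at most $2^{t-1}bC^*$. The last region takes everything that remains. It has at most $b$ demands, and by~\eqref{eq:leonard} each has delay at most $2^{r-1}C^*$. Summing over the regions proves the theorem.
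\end{proof}

\section{Hardness in the Plane}\label{sec:plane}

The proof has two parts. We first show that a tiny unavoidable excess in the delay of a single demand can be amplified to a factor $n^{1/r-\eps}$ in the total delay. We then show that it is NP-hard to tell whether two regions avoid such an excess or $r$ regions cannot. Throughout this section $r$ is fixed.

\subsection{From One Late Order to a Large Total Delay}

\begin{definition}
A \emph{gadget} is a unit instance $G$ in $\mathbb{Z}^2$ with equally many demands and FCs, together with a finite nonempty set $Z\subset\mathbb{Z}^2$ of \emph{sites} that contains no demand or FC. Let $h(i)$ be the Euclidean distance from $i$ to $Z$. The gadget is \emph{contained} if it has a $2$-regionalized solution with zero backlogs and $\delta_i\le h(i)-1$ for all $i$. It is \emph{leaky} if every $r$-regionalized solution has a demand with $\delta_i\ge h(i)+1$.
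\end{definition}

We place many smaller copies of the gadget near each site, and repeat this inside each copy. If the gadget is contained, the copies do not interact, and they all reuse the same two regions. If it is leaky, Lemma~\ref{lem:lip} makes one region too slow for the copies near some site. Each level then uses up a region.

\begin{lemma}\label{lem:amp}
Fix $\eps>0$. From a gadget, in time polynomial in its size and its largest coordinate, one can construct an instance as in Theorem~\ref{thm:plane} and a number $B$. They form a \textsc{Yes} case if the gadget is contained, and a \textsc{No} case if it is leaky.
\end{lemma}
\begin{proof}
Let $G$ have $n_G$ demands, and let $G\cup Z$ lie within an integer distance $\Delta\ge1$ of the origin. Set
\[
Q=2(r+1)\Delta n_G(120\Delta|Z|)^r,\qquad \lambda=Q^{\lceil2/\eps\rceil},\qquad \sigma=120\Delta\lambda,\qquad B=Q\lambda^r .
\]
The instance $I_0$ has a demand at $(0,0)$ and an FC at $(1,0)$. For $u\ge1$, the instance $I_u$ consists of a \emph{core} $\sigma^uG$ and one \emph{cluster} for each site $z$. The cluster is made of $\lambda$ copies of $I_{u-1}$, translated by
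\[
\sigma^uz+(10\Delta\sigma^{u-1}t,\,0),\qquad t=1,\dots,\lambda .
\]
We output $I_r$. It contains $(\lambda|Z|)^{r-u}$ copies of $I_u$, so $\lambda^r\le n\le Q\lambda^r$.

By induction, $I_u$ lies within $2\Delta\sigma^u$ of the origin, and the cluster of $z$ lies within $(10\lambda+2)\Delta\sigma^{u-1}\le\sigma^u/10$ of $\sigma^uz$. Since distinct lattice points are at least $1$ apart, every copy $J$ of $I_u$ in $I_r$ has the following two properties.
\begin{enumerate}
\item[(i)] $J$ has diameter at most $4\Delta\sigma^u$, and is at distance at least $6\Delta\sigma^u$ from the rest of $I_r$.
\item[(ii)] Each cluster of $J$ has diameter at most $0.2\sigma^u$, and is at distance at least $0.8\sigma^u$ from the rest of $I_r$.
\end{enumerate}

\emph{Suppose the gadget is contained.} Use its solution in every core, with the same two regions throughout. Match each copy of $I_0$ internally in the first region. Set all backlogs to zero. A core demand $\sigma^ui$ travels at most $\sigma^u(h(i)-1)\le2\Delta\sigma^u$. The FCs in the clusters of its copy are at least $\sigma^u(h(i)-0.1)$ away, and those outside its copy are farther still by~(i). Property~(i) also handles the copies of $I_0$. So this is a $2$-regionalized solution, and its delay is at most
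\[
\sum_{u=0}^r(\lambda|Z|)^{r-u}\,n_G\cdot2\Delta\sigma^u\le B .
\]

\emph{Suppose the gadget is leaky}, and fix an $r$-regionalized solution of $I_r$. We claim that every copy $J$ of $I_u$ with $u\ge1$ has a demand $w$ and a cluster $S$ such that
\begin{equation}\label{eq:witness}
\delta_w\ge\ell(w,p)+\sigma^u/2\qquad\text{for all }p\in S .
\end{equation}
If a demand in a cluster of $J$ is served from outside that cluster, this follows from~(ii). If a demand in the core of $J$ is served from outside $J$, it follows from~(i), with any cluster. Otherwise every cluster uses up its own FCs, and the core is matched to itself. The solution then restricts to an $r$-regionalized solution of the core. Some core demand has delay at least $\sigma^u$ more than its distance to some scaled site, and the cluster of that site satisfies~\eqref{eq:witness}.

Assume that the total delay is less than $\lambda^{r+1}$. Put $J_r=I_r$. For $u=r,\dots,1$, take a demand $w_u$ and a cluster of $J_u$ as in~\eqref{eq:witness}, and let $J_{u-1}$ be the copy in that cluster of least total delay. Let $w_0$ be the demand of $J_0$. Each step divides the total delay by at least $\lambda$, so $J_{u-1}$ has total delay less than $\lambda^u\le\sigma^u/2$.

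For $v<u$ the demand $w_v$ lies in $J_{u-1}$, and hence $\delta_{w_u}>\ell(w_u,w_v)+\delta_{w_v}$. By Lemma~\ref{lem:lip}, the demands $w_0,\dots,w_r$ lie in $r+1$ different regions, which is impossible. Therefore
\[
\OPT_r/B\ \ge\ \lambda/Q\ \ge\ n^{1/r}/Q^{1+1/r}\ >\ n^{1/r-\eps},
\]
where the last step uses $n^\eps\ge\lambda^\eps\ge Q^2$.
\end{proof}

\subsection{A Gadget Made of Disks}

We reduce from the following form of label cover, which is derived in Appendix~\ref{app}.

\begin{lemma}\label{lem:clique}
For fixed $r$, given a selection instance whose groups have at least two labels, it is NP-hard to distinguish the case that some selection is conflict-free from the case that every selection contains $r+1$ pairwise conflicting labels.
\end{lemma}

Each demand will be the center of a disk, and the sites will force it to be served within that disk. Each label becomes a chain of disks, called a wire, which is matched downward if the label is selected and upward otherwise. Wires meet at junctions, where the selected ones need different regions. Junctions also let wires cross. At a junction a demand can reach FCs of other wires, but only wires of later groups. A counting argument then shows that it never uses them.

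\paragraph{Wires and Junctions.} There are horizontal \emph{rows} $0,\dots,T$, and \emph{strip} $t$ lies between rows $t-1$ and $t$. The wire of a label $a$ has an integer position $x_t(a)$ in row $t$. Positions in the same row differ by at least $4$. Let $\kappa=32(r+1)^2$ and $K=4\kappa$. We use two kinds of strips.
\begin{itemize}
\item In an \emph{ordinary} strip, each wire moves by at most $1$. The strip is \emph{straight} if no wire moves.
\item A \emph{junction} has wires $a_1,\dots,a_q$, where $2\le q\le r+1$, from groups of strictly increasing index, and a permutation $\pi$ of $\{1,\dots,q\}$. Wire $a_s$ moves from position $4s$ to position $K\pi(s)$. All other wires stay fixed at positions of absolute value at least $3qK$. The mirror image under $x\mapsto-x$ is also a junction.
\end{itemize}

\begin{claim}\label{cl:layout}
In polynomial time one can choose $T$ and polynomially bounded positions so that:
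\begin{enumerate}
\item[(a)] in rows $0$ and $T$ the positions are $4,8,12,\dots$, and the wires of each group are consecutive;
\item[(b)] every set of $r+1$ pairwise conflicting labels is the set $\{a_1,\dots,a_q\}$ of some junction;
\item[(c)] there are at least two straight strips at the bottom, at the top, and between any two strips that are not straight.
\end{enumerate}
\end{claim}
\begin{proof}
Two placements of the wires with the same left-to-right order can be joined by ordinary strips, in which every wire not yet at its target moves one unit toward it. A wire at $x$ with target $x'$ goes to the median of $x-1,x',x+1$. This is monotone in $(x,x')$ and commutes with translations, so gaps of at least $4$ are preserved.

Two neighboring wires of different groups can therefore be swapped. We move all wires into position and use a junction with $q=2$ and $\pi$ the transposition, mirrored if necessary. By bubble sort, quadratically many swaps reach any order that keeps the initial order within each group.

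There are polynomially many sets of $r+1$ pairwise conflicting labels, and we handle them in turn. For one such set, first list the wires that precede one of its members in that member's group. Then list its members by increasing group, and then all other wires. This can be done while keeping the order within each group. Move to this order and apply a junction to the set, with $\pi$ the identity. At the end return to the initial placement, and insert straight strips to obtain~(c).
\end{proof}

\paragraph{Demands and FCs.} Let $Y$ be four times the larger of $\kappa$ and the greatest difference between two positions. Draw row $t$ at height $tY$, and put an FC $j_t(a)$ at $(x_t(a),tY)$ for all $a$ and $t$. Every demand $i$ is the center of a closed disk of radius $R_i$. There are three kinds of demands.
\begin{itemize}
\item For each two neighboring FCs of the same group in row $0$, there is a \emph{start demand} whose disk has these FCs as the ends of a diameter.
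\item For each group there is an \emph{end demand}. Its disk has the leftmost and rightmost FCs of the group in row $T$ as the ends of a diameter.
\item For each wire $a$ and strip $t$ there is a \emph{wire demand} $i_t(a)$, with \emph{lower FC} $j_{t-1}(a)$ and \emph{upper FC} $j_t(a)$. It is called \emph{wide} if the strip is a junction and $a=a_s$ for some $s<q$. Let $\omega=\kappa$ if it is wide and $\omega=0$ otherwise, and write $x=x_{t-1}(a)$ and $x'=x_t(a)$. The demand has horizontal coordinate $x'$, and its height $y$ above row $t-1$ and its radius $R$ are given by
\[
y=\frac{Y^2+\omega^2-(x'-x)^2}{2Y},\qquad R^2=y^2+(x'-x)^2=(Y-y)^2+\omega^2 .
\]
\end{itemize}
A group $L$ has $|L|(T+1)$ FCs, and it has the same number $(|L|-1)+1+|L|T$ of demands.

For a wire demand, $|y-Y/2|\le Y/32$ and $R<Y$, so its disk meets only the two rows of its strip. It meets them in the chords
\begin{equation}\label{eq:chords}
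\bigl[x'-|x'-x|,\ x'+|x'-x|\bigr]\ \text{ (lower row)},\qquad [x'-\omega,\ x'+\omega]\ \text{ (upper row)}.
\end{equation}
Start and end disks meet only their own row. A start disk contains just its two FCs, and an end disk contains just the FCs of its group in row $T$.

\begin{claim}\label{cl:disks}
The disk of a wire demand that is not wide contains only its lower and upper FCs, both on the boundary. The disk of a wide demand on wire $a_s$ has its lower FC on the boundary, has its upper FC and the lower FCs of $a_{s+1},\dots,a_q$ in the interior, and contains no other FC. In both cases the upper FC is a nearest FC.
\end{claim}
\begin{proof}
The upper chords of a strip are pairwise disjoint, since $K=4\kappa$. If a wire moves by at most $1$, its lower chord lies within distance $2$ of its lower FC. For wire $a_s$ of an unmirrored junction, the lower chord is $[4s,\,2K\pi(s)-4s]$, which contains exactly the positions $4s,4(s+1),\dots,4q$. The mirrored case is symmetric. This proves the first two statements.

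For a wide demand, the squared distance to the upper FC is $R^2-\kappa^2$. The squared distance to the lower FC of $a_{s'}$, for $s'\ge s$, is
\[
R^2-\bigl[(K\pi(s)-4s)^2-(K\pi(s)-4s')^2\bigr]\ \ge\ R^2-4q\cdot2qK\ \ge\ R^2-\kappa^2 .\qedhere
\]
\end{proof}

\paragraph{Sites.} Let $P$ be a polynomially bounded integer that exceeds the diameter of the union of the disks by at least $1$, and put $\tau=1/(16Y^2P)$. All coordinates so far are multiples of $1/(2Y)$, and every disk has an FC on its boundary. So $\ell(i,j)^2-R_i^2$ is a multiple of $1/(4Y^2)$ for every demand $i$ and FC $j$. Dividing by $\ell(i,j)+R_i\le2P$ gives
\begin{equation}\label{eq:margin}
\ell(i,j)=R_i\qquad\text{or}\qquad|\ell(i,j)-R_i|\ge2\tau .
\end{equation}

For each disk we choose a site that is within $\tau$ of it and outside all the disks. We use Claim~\ref{cl:layout}(c), and the fact that the disks of a straight strip touch the rows only at FCs.
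\begin{itemize}
\item A straight strip shares a row with another straight strip. In that row only the FCs are covered by disks. For a disk of the strip, take the point $\tau$ to the right of its FC in that row.
\item In the upper row of any other strip, the covered points are the upper chords of that strip. These are disjoint and have integer endpoints. Take the point $\tau$ to the right of the disk's upper chord.
\item For a start disk take the point $\tau$ below its lowest point, and for an end disk the point $\tau$ above its highest point. All wire disks lie between rows $0$ and $T$. The start disks lie in vertical slabs with disjoint interiors, as do the end disks. So these points are uncovered.
\end{itemize}
All coordinates are now multiples of $\tau$. For a demand $i$ and a site $z$, the number $\ell(i,z)^2-R_i^2$ is therefore a positive multiple of $\tau^2$. With $\eta=\tau^2/(2P)$, we get
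\begin{equation}\label{eq:h}
R_i+\eta\ \le\ h(i)\ \le\ R_i+\tau .
\end{equation}
Scaling by $1/\eta$ gives a gadget with polynomially bounded integer coordinates. We analyze it before scaling, so $\eta$ plays the role of $1$.

\subsection{Analysis of the Gadget}

\begin{lemma}\label{lem:yes}
If some selection is conflict-free, the gadget is contained.
\end{lemma}
\begin{proof}
Match the demands of selected wires to their lower FCs, and those of the other wires to their upper FCs. Each end demand takes the FC of its group's selected wire in row $T$. Each start demand takes the one of its two FCs that is farther from its group's selected wire. This is a perfect matching in which each demand is served within its disk.

The second region consists of the end demands, the wide demands of selected wires, and the FCs matched to them. Everything else forms the first region. By Claim~\ref{cl:disks}, every demand of the first region is matched to a nearest FC of the whole instance.

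The disk of an end demand contains only one FC of the second region, namely its own. A junction has at most one selected wide demand, because a swap has only one wide demand and the wires of every other junction conflict pairwise. By Claim~\ref{cl:layout}(c), the lower FC of this demand is the only FC of the second region in the two rows of the junction. So every demand of the second region is matched to a nearest FC of its region. Zero backlogs therefore give a solution, and $\delta_i\le R_i\le h(i)-\eta$ by~\eqref{eq:h}.
\end{proof}

\begin{lemma}\label{lem:no}
If every selection contains $r+1$ pairwise conflicting labels, the gadget is leaky.
\end{lemma}
\begin{proof}
Suppose an $r$-regionalized solution has $\delta_i<h(i)+\eta$ for all $i$. Then $\delta_i<R_i+2\tau$ by~\eqref{eq:h}, so by~\eqref{eq:margin} every demand is served within its disk.

The disks of group $L_g$ contain only FCs of groups $L_{g'}$ with $g'\ge g$, and every group has equally many demands and FCs. Hence the last group uses up its own FCs. By downward induction on $g$, every group is matched to itself.

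In each group, select the label $a$ for which $j_T(a)$ serves the end demand. The only FCs of this group in the disk of $i_t(a)$ are $j_{t-1}(a)$ and $j_t(a)$. By downward induction on $t$, every $i_t(a)$ is matched to its lower FC, which lies on the boundary of its disk.

This selection contains $r+1$ pairwise conflicting labels, and they have a junction. Two of their demands in that junction share a region, say $i$ on wire $a_s$ and $i'$ on wire $a_{s'}$, with $s<s'$. The FC $j'=\mu(i')$ lies in the interior of the disk of $i$. By~\eqref{eq:margin},
\[
R_i\le\delta_i\le\ell(i,j')+\beta_{j'}\le R_i-2\tau+\beta_{j'} .
\]
Thus $\delta_{i'}=R_{i'}+\beta_{j'}\ge R_{i'}+2\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Take a selection instance from Lemma~\ref{lem:clique} and build its gadget. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the gadget is contained in the first case and leaky in the second. Now apply Lemma~\ref{lem:amp}.
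\end{proof}

\section{Many Regions in General Metrics}\label{sec:many}

Each level of the planar construction multiplies the size by a polynomial, which limits it to constant $r$. In a general metric a single site can serve every demand. If many demands are forced to be late, a polylogarithmic factor per level is then enough. We use a quantitative selection problem, also derived in Appendix~\ref{app}.

\begin{lemma}\label{lem:indep}
There is a constant $c_0$ for which the following problem is NP-hard. We are given an integer $N$ and a selection instance. With $r=\lceil\log N/\log\log N\rceil$ and $d=\lceil(\log N)^{c_0}\rceil$, the instance has $m$ groups, where $N\le m\le dN$. Each group has at most $d$ labels and a given \emph{rank} in $\{1,\dots,d\}$, and conflicting labels lie in groups of different ranks. We must distinguish the case that some selection is conflict-free from the case that every conflict-free set of labels from distinct groups has size at most $m/(2r)$.
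\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We first build a metric space $H$. Each label $a$ has a demand $i_a$ and an FC $j_a$. Each group $L$ also has $|L|-1$ spare demands and $|L|-1$ spare FCs. All these points inherit the rank of their group. There is one further point $o$. The distances are:
\begin{itemize}
\item $10$ from $i_a$ to each spare FC of its group, and from $j_a$ to each spare demand of its group;
\item $12$ from $i_a$ to $j_b$, if $a$ and $b$ conflict and $a$ has the smaller rank;
\item $14$ from $i_a$ to $j_a$;
\item $15$ from $o$ to every other point, and $20$ for all remaining pairs.
\end{itemize}
These lie in $[10,20]$, so the triangle inequality holds. Let $\lambda\ge2$ be an integer. For each \emph{level} $u=0,\dots,r$, take $\lambda^{r-u}$ copies of $H$ scaled by $\lambda^u$. Identify the points $o$ of all copies, and measure distances between different copies through $o$. Put $B=28dm(r+1)\lambda^r$.

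\emph{Suppose some selection is conflict-free.} In every copy, match $i_a$ to $j_a$ for each selected $a$, and put these pairs in the second region. Match the remaining $i_a$ and $j_a$ to the spares of their groups, in the first region. Every demand gets a nearest FC of its region, so no backlog is needed. A copy has at most $2dm$ demands, so the delay is at most $B$.

\emph{Suppose we are in the other case}, and fix an $r$-regionalized solution. Call a demand of level $u$ \emph{exceptional} if its delay is at least $16\lambda^u$ or it is served from outside its copy. We show that each copy has $e\ge m/(2d)$ exceptional demands. For this step, measure lengths in units of $\lambda^u$.

The other demands of the copy are served at distance $10$, $12$ or $14$, and they use all but $e$ of its FCs. The demands of the copy and its FCs have the same sum of ranks. Hence the sum of $\operatorname{rank}(\mu(i))-\operatorname{rank}(i)$ over the nonexceptional demands is at most $e(d-1)$. Each term is nonnegative, and it is positive at distance $12$. So at most $ed$ groups contain a demand that is exceptional or is served at distance $12$.

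Every other group has too few spare FCs for its demands $i_a$. It therefore has a label $a$ with $\mu(i_a)=j_a$ and $\beta_{j_a}<2$. Choose one such label per group. If two chosen labels $a,b$ conflict, with $a$ of smaller rank, then $\ell(i_a,j_b)+\beta_{j_b}<14\le\delta_{i_a}$, so their pairs lie in different regions. Each region thus holds at most $m/(2r)$ chosen labels. This gives $m-ed\le m/2$, as required.

Next we show that, for each $u$, at least $\lambda^{r-u}m/(2d)$ demands satisfy
\begin{equation}\label{eq:excess}
\delta_i\ge\ell(i,o)+\lambda^u .
\end{equation}
An exceptional demand of level $u$ satisfies~\eqref{eq:excess} unless it is served from a lower level. The levels below $u$ have equally many demands and FCs. So if $f$ demands of level $u$ are served from those levels, at least $f$ demands of those levels are served from level $u$ or above. Each of these has $\delta_i\ge\ell(i,o)+15\lambda^u$. This proves the count.

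Assume the total delay is less than $\lambda^{r+1}m/(4d)$. Then for each $u$ some demand $w_u$ satisfies~\eqref{eq:excess} and has $\delta_{w_u}<\lambda^{u+1}/2$. In particular $\ell(w_u,o)<\lambda^{u+1}/2$. For $v<u$ it follows that
\[
\delta_{w_v}+\ell(w_v,w_u)\ <\ \lambda^{v+1}+\ell(o,w_u)\ \le\ \delta_{w_u}.
\]
By Lemma~\ref{lem:lip} we again have $r+1$ different regions, a contradiction. Hence
\[
\OPT_r\ \ge\ \frac{\lambda}{112\,d^2(r+1)}\,B .
\]

Take $\lambda=\lceil(\log N)^{p+2c_0+2}\rceil$. Then $N\le n\le4dm\lambda^r\le N^{c_1}$ for a constant $c_1$, so the reduction is polynomial. For large $N$ the factor above exceeds $(\log n)^p$, and $r\ge\log n/(c_1\log\log n)$.
\end{proof}

To see that the number of regions is of the right order, we adapt the bucketing of \cite[Theorem 2.7]{HRS26}, with backlogs in place of coordinates. Taking $s=\lceil2\log n/(p\log\log n)\rceil$ below gives delay at most $(\log n)^pC^*$ for large $n$.

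\begin{proposition}
For every unit instance and integer $s\ge1$, one can find in polynomial time a $4s$-regionalized solution of delay at most $4\lceil n^{1/s}\rceil C^*$.
\end{proposition}
\begin{proof}
Assume $C^*>0$, and take an equilibrium $(\mu,\beta)$ of the whole instance. For a used FC $j$ and any FC $j'$, the equilibrium condition at the demand of $j$ gives $\beta_j\le\beta_{j'}+\ell(j,j')$. Let $b=\lceil n^{1/s}\rceil$. Give each matched pair the smallest scale $K\in\{b^tC^*/n:1\le t\le s\}$ that is at least its length. Split the pairs of scale $K$ into four regions according to $\lfloor\beta_j/K\rfloor$ modulo $4$, and replace $\beta_j$ by $\beta_j-K\lfloor\beta_j/K\rfloor$. Put the unused FCs in any region.

The new delay of a demand $i$ of scale $K$ is less than $2K$, and is at most its old delay. So $i$ does not prefer an unused FC. Let $j$ be a used FC in its region. If $\lfloor\beta_j/K\rfloor\le\lfloor\beta_{\mu(i)}/K\rfloor$, then $\delta_i$ fell by at least as much as $\beta_j$ did, so $i$ does not prefer $j$. Otherwise the old backlogs satisfy $\beta_j-\beta_{\mu(i)}>3K$. Then $\ell(j,\mu(i))>3K$ and $\ell(i,j)>2K$, so again $i$ does not prefer $j$. Finally, $2K\le2b\,(\ell(i,\mu(i))+C^*/n)$, and these bounds sum to $4bC^*$.
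\end{proof}

\section{Regionalization on the Line}\label{sec:line}

\subsection{An Approximation Scheme}

On the line, a region carries only two numbers across a gap between consecutive points: its surplus of supply, and the delay it offers there. After rounding, we can track both for every region.

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Assume $C^*>0$, and round all coordinates down to multiples of $\theta=\eps C^*/(4n^2)$. By the remark after~\eqref{eq:leonard}, the delay of each partition changes by at most $\eps C^*/2$. Since $C^*\le\OPT_r$, it suffices to solve the rounded instance exactly. Rescale so that $\theta=1$. Before rounding, a single region has delay at most $nC^*$. So the rounded optimum is at most an integer $U=O(n^3/\eps)$.

List the demands and FCs as $p_1\le\dots\le p_M$. A \emph{certificate} gives each point a region, marks each FC as used or unused, and gives each region $c$ values $\varphi_c(t)\in\{0,\dots,U\}$ for $1\le t\le M$. Let $e_c(t)$ be the number of used FCs minus the number of demands of region $c$ among the first $t$ points. We require, for every $c$:
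\begin{enumerate}
\item $e_c(M)=0$, and $\varphi_c(t)=0$ whenever $p_t$ is an unused FC of region $c$;
\item $|\varphi_c(t+1)-\varphi_c(t)|\le p_{t+1}-p_t$;
\item $\varphi_c(t+1)-\varphi_c(t)=\operatorname{sign}(e_c(t))\,(p_{t+1}-p_t)$ whenever $e_c(t)\ne0$.
\end{enumerate}
The \emph{value} of the certificate is the sum, over the demands $p_t$, of $\varphi_c(t)$ for the region $c$ of $p_t$.

A certificate gives a solution whose delay is its value. In each region, match the demands to the used FCs in sorted order, and take $\varphi_c$ at the FCs as backlogs. Between a matched FC and its demand, $e_c$ is positive if the FC comes first and negative otherwise. By condition~3, the delay of each demand equals $\varphi_c$ there. Conditions~1 and~2 give the remaining requirements of Definition~\ref{def:sol}.

Conversely, take an optimal solution. Its delays are at most $U$, and they are integers by~\eqref{eq:leonard}, so its backlogs are integers too. Let $\varphi_c(t)$ be the minimum of $U$ and of $\ell(p_t,j)+\beta_j$ over the FCs $j$ of region $c$. Conditions~1 and~2 hold. For a matched pair $(i,j)$ of this region, $\varphi_c$ is at most $\beta_j$ at $j$ and equals $\beta_j+\ell(i,j)$ at $i$. So it rises with slope one all the way from $j$ to $i$. If $e_c(t)>0$, some pair crosses gap $t$ with its FC on the left, and if $e_c(t)<0$, some pair crosses it with its FC on the right. This gives condition~3.

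A certificate of least value is found by dynamic programming over $t$, with state $(e_c(t),\varphi_c(t))_{c\le r}$. There are at most $(2n+1)^r(U+1)^r$ states for each $t$.
\end{proof}

\subsection{Optimal Regions Need a Different Assignment}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $m=n-1$ be a multiple of $12$. Put demands $i_t$ at $10t$ for $0\le t\le m$. Put an FC $j_0$ at $-20m$, and FCs $j_t$ at $10t-9$ for $1\le t\le m$. Every assignment must cross each interval $(j_t,i_t)$. Matching $i_t$ to $j_t$ for all $t$ crosses each of these once and nothing else. Any other assignment also crosses some interval $(i_t,j_{t+1})$. So this is the unique minimum cost assignment.

Suppose we instead match $i_t$ to $j_{t+1}$ for $t<m$ in one region, and $i_m$ to $j_0$ in the other. No backlog is needed, and the delay is $31m$.

Now consider two regions that use the minimum cost assignment. By Lemma~\ref{lem:lip}, each demand in the region of $i_0$ has delay at least $10m$. If this region has more than $m/4$ demands, we are done. Otherwise the other region has at least $3m/4$ demands. For consecutive demands $i_s,i_t$ of that region, with $s<t$,
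\[
\delta_{i_s}\le\ell(i_s,j_t)+\beta_{j_t}=10(t-s)-18+\delta_{i_t}.
\]
Summing these inequalities, its $q$-th demand from the left has delay at least $9+18(q-1)-10(m-1)>18q-10m$. This is at least $2m$ for $2m/3\le q\le3m/4$. The total delay is therefore at least $m^2/6$.
\end{proof}

\section{Conclusion}

For unit demands and capacities and a fixed number $r\ge2$ of regions, the approximation exponent of regionalization is $1/r$ unless $\mathrm{P}=\mathrm{NP}$, both in the plane and in general metrics. Knowing that two regions would work well does not let an efficient algorithm improve on this exponent. On the line the problem can be approximated arbitrarily well.

Several questions remain. The two regions in our \textsc{Yes} instances are interleaved, so the reduction says nothing about convex regions. Theorem~\ref{thm:alg} relies on unit capacities, because a larger FC cannot be shared between regions, and the right exponent for general capacities is open. We also do not know whether Theorem~\ref{thm:many} holds in the plane, or whether exact optimization on the line is NP-hard for unit instances.

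\begin{thebibliography}{ALMSS98}
\bibitem[AFWZ95]{AFWZ95} N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman. Derandomized graph products. \emph{Computational Complexity}, 5(1), 1995.
\bibitem[ALMSS98]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.
\bibitem[BCK13]{BCK13} M.~Braverman, J.~Chen, and S.~Kannan. Optimal provision-after-wait in healthcare. arXiv:1312.1955, 2013.
\bibitem[CJP08]{CJP08} G.~Crippa, C.~Jimenez, and A.~Pratelli. Optimum and equilibrium in a transport problem with queue effects. arXiv:0811.1939, 2008.
\bibitem[CN06]{CN06} J.~Chuzhoy and J.~Naor. New hardness results for congestion minimization and machine scheduling. \emph{Journal of the ACM}, 53(5), 2006.
\bibitem[DGMP24]{DGMP24} L.~D'Amico-Wong, Y.~A. Gonczarowski, G.~Q. Ma, and D.~C. Parkes. Disrupting bipartite trading networks: Matching for revenue maximization. arXiv:2406.07385, 2024.
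\bibitem[Fei98]{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem[FGLSS96]{FGLSS96} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM}, 43(2), 1996.
\bibitem[FKLS12]{FKLS12} D.~Fotakis, A.~C. Kaporis, T.~Lianeas, and P.~G. Spirakis. On the hardness of network design for bottleneck routing games. arXiv:1207.5212, 2012.
\bibitem[GST25]{GST25} N.~Grover, X.~Si, and A.~Toriello. The fulfillment regionalization problem. Optimization Online, 2025.
\bibitem[HRS26]{HRS26} D.~Hathcock, R.~Ravi, and A.~Sinha. Improved speed via regional fulfillment. arXiv:2605.14079, 2026.
\bibitem[Leo83]{Leo83} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91(3), 1983.
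\bibitem[Raz98]{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.
\bibitem[Rou06]{Rou06} T.~Roughgarden. On the severity of Braess's paradox: Designing networks for selfish users is hard. \emph{Journal of Computer and System Sciences}, 72(5), 2006.
\bibitem[RT81]{RT81} E.~M. Reingold and R.~E. Tarjan. On a greedy heuristic for complete matching. \emph{SIAM Journal on Computing}, 10(4), 1981.
\bibitem[SAA+26]{S26} A.~Sinha, J.~Agte, R.~Allgor, et al. Regionalize and scale: Amazon's fulfillment network design for faster and cheaper delivery. \emph{INFORMS Journal on Applied Analytics}, 2026.
\end{thebibliography}

\appendix
\section{Omitted Proofs from Sections~\ref{sec:plane} and~\ref{sec:many}}\label{app}

Both lemmas restate known hardness results. We include the translations for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
A label cover instance is a simple bipartite graph $(V,V',E)$ with a map $\pi_{vv'}:\Sigma\to\Sigma'$ for each edge. A labeling of $V$ by $\Sigma$ and of $V'$ by $\Sigma'$ satisfies the edge $vv'$ if $\pi_{vv'}$ sends the label of $v$ to that of $v'$. For fixed $r$ there are constant alphabets, with $|\Sigma|\ge2$, for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies less than a $1/r$ fraction~\cite{ALMSS98,Raz98}.

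Make a group $\{v\}\times\Sigma$ for each $v\in V$. Two labels of different groups conflict if they are mapped to different values at a common neighbor. A labeling that satisfies all edges gives a conflict-free selection. If a selection has no $r+1$ pairwise conflicting labels, then each $v'\in V'$ receives at most $r$ distinct values from its neighbors. Giving each $v'$ its most frequent value satisfies at least a $1/r$ fraction of the edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Consider 3CNF formulas in which each variable occurs at most five times. There is $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $1-\gamma$ fraction of the clauses~\cite{ALMSS98,Fei98}. Let $N$ be the number of clauses, which we may assume is large.

On the clauses, construct a regular expander multigraph of constant degree $g$ whose nontrivial normalized eigenvalues have absolute value at most $1/2$. By~\cite{AFWZ95}, the fraction of $t$-vertex walks that stay inside a set of density at most $1-\gamma$ is at most $(1-\gamma/2)^t$. Choose $t=O(\log r)$ so that this is at most $1/(2r)$.

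Make a group for each of the $m=Ng^{t-1}$ walks. Its labels are the assignments to the variables of the walk's clauses that satisfy all these clauses, so it has at most $8^t$ labels. If a group is empty, the formula is unsatisfiable and we are done. Two labels of different groups conflict if they disagree on a variable. A walk shares a variable with at most $15t^2g^{t-1}$ walks, itself included, so greedy coloring gives ranks of at most this size. All these quantities are $(\log N)^{O(1)}$, which determines $c_0$.

A satisfying assignment gives a conflict-free selection. Conversely, a conflict-free set of labels from distinct groups extends to an assignment that satisfies every clause on the corresponding walks. In the second case, such a set therefore has size at most $m/(2r)$.
\end{proof}

\end{document}
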